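# Timing Channel with Bernoulli Traffic: The Optimal Second-Order Rate With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riedl, Coleman and Singer obtained an achievable second-order rate for the discrete-time queue with geometric service by driving it, in equilibrium, with Bernoulli arrivals. We determine how far this rate can be improved by codes that keep this input law exactly, on average over a shared key of unrestricted length. The arrival rate, service rate and error probability are fixed, and the remainder is $o(\sqrt n)$. Without feedback, their $\sqrt n$ term is optimal. With feedback we find the optimal term explicitly, and it is strictly larger at every arrival rate except the one that maximizes capacity. There is an arrival rate at which feedback permits communication at the capacity for that rate, with no backoff and with vanishing error probability. The proof solves a causal coupling problem for two Brownian motions.

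## I. Introduction

Anantharam and Verdú [2] introduced communication by the timing of packets through a queue. For the discrete-time memoryless server with service rate $\mu$ and arrival rate $\lambda<\mu$, the capacity is $C=H(\lambda)-\frac{\lambda}{\mu}H(\mu)$ [3]. Riedl, Coleman and Singer [1] showed that
$$nC+\sqrt n\,\sigma\,\Phi^{-1}(\epsilon)-\tfrac12\log n+O(1)$$
nats can be sent in $n$ slots with error probability $\epsilon$. Here $\sigma^2$ is the asymptotic variance of the information density when the arrivals are i.i.d. Bernoulli$(\lambda)$ and the queue is in equilibrium.

We ask how much better any code with this input law can do. The input of such a code is indistinguishable from ordinary traffic to an observer who lacks the key. This is the perfect security requirement of steganography [4].

The answer depends on the decomposition
$$\sigma^2=a^2+b^2,\qquad a=\frac{\sqrt{\lambda(1-\mu)}}{\mu}\log\frac1{1-\mu},\qquad b=\sqrt{\lambda(1-\lambda)}\,|C'|,\tag{1}$$
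where $C'=dC/d\lambda$. The term $a$ comes from the service times and $b$ from the number of packets.

Without feedback these two fluctuations are asymptotically independent, and $\sigma$ cannot be improved. With feedback the encoder can set one against the other without changing the law of the arrivals. We show that the optimal coefficient of $\sqrt n$ is then the solution $r_\epsilon$ of $F(r)=\epsilon$, where
$$F(r)=\begin{cases}\left(1-\frac ba\right)\Phi\!\left(\frac r{a-b}\right), & a>b,\ r\le0,\\[4pt] 1-\left(1+\frac ba\right)\Phi\!\left(\frac{-r}{a+b}\right), & a>b,\ r\ge0,\\[4pt] \sup_{x\in\mathbb R}\left[\Phi\!\left(\frac xa\right)-\Phi\!\left(\frac{x-r}b\right)\right], & a\le b.\end{cases}\tag{2}$$
In the numerical example of [1], the coefficient improves from $-2.15$ to $-0.39$. The converses require a traffic constraint and say nothing about unconstrained codes.

The closest work on queues is by Feng, Gong and Zhang [5]. They treat the continuous-time queue under a hard packet budget and obtain a Gaussian limit whose converse also covers feedback. For memoryless channels, Wagner, Shende and Altuğ [6] improved second-order rates by timid/bold coding, building on McNamara's control of a diffusion coefficient [7]. Mahmood and Wagner [8] showed that feedback can exploit fluctuations of the input cost under mean and variance constraints. Here the entire input law is prescribed, and the achievability and converse bounds with feedback agree.

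The first two lines of (2) are McNamara's value for volatilities $a\pm b$. His converse does not apply, because the packet count need not be a martingale given what the encoder knows. We give a different argument.

The third line is Makarov's bound [9] for a sum of two variables with given marginals and arbitrary dependence. We show that it is attained causally when $a\le b$. The construction was suggested by insider trading models in which private information arrives gradually [10]. For the general theory of causal couplings see [11], [12].

## II. Basic Definitions and Conventions

- Logarithms are natural, $\bar x=1-x$, and $H$ is the binary entropy function.
- $[n]=\{1,\dots,n\}$ and $y^i=(y_1,\dots,y_i)$.
- $\Phi$ and $\varphi$ are the standard normal distribution function and density.
- The parameters $0<\lambda<\mu<1$ are fixed, and $\rho=\lambda\bar\mu/(\bar\lambda\mu)$.
- $C'=\log(\bar\lambda/\lambda)-H(\mu)/\mu$. It vanishes only at $\lambda^*=1/(1+e^{H(\mu)/\mu})\in(0,\mu)$.
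- $\chi=1$ if $C'\ge0$, and $\chi=-1$ otherwise.
- $P_\lambda$ is the i.i.d. Bernoulli$(\lambda)$ law on $\{0,1\}^n$.
- $\Rightarrow$ denotes convergence in distribution. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.
- Brownian motions are standard and indexed by $[0,1]$.

## III. System Description and Preliminaries

The input consists of an initial backlog $L_0\in\{0,1,\dots\}$ and arrival indicators $X^n\in\{0,1\}^n$. The output is the sequence $Y^n$ of departure indicators. With $\omega_i$ i.i.d. Bernoulli$(\mu)$,
$$Q_i=L_{i-1}+X_i,\qquad Y_i=\omega_i\mathbf 1\{Q_i>0\},\qquad L_i=Q_i-Y_i.$$
Slot $i$ is *busy* if $Q_i>0$. Let $A_i$, $D_i$ and $T_i$ count the arrivals, departures and busy slots up to time $i$, and put $M_i=D_i-\mu T_i$.

The *equilibrium input* has $P(L_0=l)=(1-\rho)\rho^l$ and, independently, $X^n\sim P_\lambda$. This is the input of [1], where $Q_1=L_0+X_1$ is treated as a single symbol. We write $P_0$ for the law of the whole path when this input is independent of $\omega^n$.

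**Definition 1.** A *strategy* consists of a random seed $K$, independent of $\omega^n$, and rules $L_0=f_0(K)$ and $X_i=f_i(K,Y^{i-1})$. It uses no feedback if the rules ignore $Y^{i-1}$. A *code* of size $N$ consists of $N$ strategies with a common seed, called the key, and a decoder that sees the key and $Y^n$.

**Definition 2.** A code is a *Bernoulli code* if, for every message, $(L_0,X^n)$ has exactly the equilibrium input law. Let $N_{\rm fb}(n,\epsilon)$ be the largest size of a Bernoulli code whose error probability is at most $\epsilon$ for every message. Let $N_{\rm nf}(n,\epsilon)$ be the same quantity without feedback. Laws and error probabilities are averaged over the key and the service variables.

Our converses need only one of the following weaker conditions on a sequence of strategies. A code with a uniform message is regarded as one strategy whose seed includes the message.

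- **(A)** The law of $(L_0,X^n)$ is within $o(1)$ of the equilibrium input law in total variation.
- **(D)** The law of $Y^n$ is within $o(1)$ of $P_\lambda$ in total variation.

We use the following form of Burke's theorem [13].

**Theorem 1 (Time reversal).** *The map $L_i'=L_{n-i}$, $X_i'=Y_{n+1-i}$, $Y_i'=X_{n+1-i}$ preserves $P_0$ and satisfies $Q_i'=Q_{n+1-i}$. In particular, under $P_0$ we have $Y^n\sim P_\lambda$, and every $L_i$ has the law of $L_0$.*

*Proof.* Since $Q_i=L_{i-1}+X_i=L_i+Y_i$, the reversed path is feasible and has the stated queue lengths. A feasible path has probability
$$(1-\rho)\rho^{L_0}\lambda^{A_n}\bar\lambda^{\,n-A_n}\mu^{D_n}\bar\mu^{\,T_n-D_n}.$$
This is unchanged when $A_n$ and $D_n$ are exchanged and $L_0$ is replaced by $L_n=L_0+A_n-D_n$. For the last claim take $n=i$. ∎

For any strategy, $P(Y^n|K)=\mu^{D_n}\bar\mu^{\,T_n-D_n}$. Define
$$\imath_n=\log\frac{P(Y^n|K)}{P_\lambda(Y^n)},\qquad S_n=\frac{\imath_n-nC}{\sqrt n},$$
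$$W^{(n)}_t=\frac{M_{\lfloor nt\rfloor}}{\sqrt{n\lambda\bar\mu}},\qquad B^{(n)}_t=\chi\,\frac{D_{\lfloor nt\rfloor}-\lambda\lfloor nt\rfloor}{\sqrt{n\lambda\bar\lambda}}.$$

**Lemma 1.** *For every strategy, $M_i$ is a martingale in the filtration generated by $(K,\omega^i)$, with predictable variation $\mu\bar\mu T_i$. Moreover,*
$$S_n=aW^{(n)}_1+bB^{(n)}_1.\tag{3}$$
*Under $P_0$, $\operatorname{Var}(\imath_n)/n\to a^2+b^2$. Thus the variance in [1] is given by (1).*

*Proof.* The increment of $M$ is $(\omega_i-\mu)\mathbf 1\{Q_i>0\}$, and $Q_i$ is determined by $(K,\omega^{i-1})$. This proves the first claim. Substituting $T_n=(D_n-M_n)/\mu$ in the likelihood ratio gives
$$\imath_n=nC+C'(D_n-\lambda n)-\frac{\log\bar\mu}{\mu}M_n,$$
which is (3).

Under $P_0$, $M_n$ has mean zero given the input, so it is uncorrelated with $A_n$. Also $\mathbb E M_n^2=\bar\mu\,\mathbb ED_n=n\lambda\bar\mu$, and $D_n-A_n=L_0-L_n$ has bounded variance. The limit follows. ∎

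The next lemma adapts the bounds of Verdú and Han [14] and Shannon [15].

**Lemma 2.** *Let $\gamma>0$.*

*(a) A code of size $N$ with a uniform message has average error probability at least $P(\imath_n<\log N-\gamma)-e^{-\gamma}$.*

*(b) Suppose a strategy has output law at most $\Gamma P_\lambda$. Then there is a code of size $N$ in which every message uses a copy of this strategy and has error probability at most $P(\imath_n<\log N+\gamma)+\Gamma e^{-\gamma}$.*

*Proof.* (a) Fix the key. On the event in question, the likelihood of the output $y$ is less than $Ne^{-\gamma}P_\lambda(y)$. Sum over the disjoint decoding sets and divide by $N$. This shows that the event occurs together with correct decoding with probability at most $e^{-\gamma}$.

(b) Let the key consist of independent seeds $K_1,\dots,K_N$, one per message. Decode to the first $j$ with $P(y|K_j)\ge Ne^\gamma P_\lambda(y)$. The seed of an unsent message is independent of the output. By Markov's inequality it passes the test with probability at most $\Gamma e^{-\gamma}/N$. ∎

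## IV. Finite-Length Scaling

The encoder cannot predict the service variables, but it may know a great deal about its own future arrivals. The limiting problem has the same asymmetry.

**Definition 3.** A *causal coupling* is a pair $(W,B)$ of continuous processes adapted to one filtration, such that $W$ is a Brownian motion in that filtration and $B$ has the law of a Brownian motion. The process $B$ need not be a martingale in that filtration.

**Theorem 2.** *For $a>0$, $b\ge0$ and $r\in\mathbb R$, the minimum of $P(aW_1+bB_1<r)$ over causal couplings exists and equals $F(r)$.*

The proof is in Section V. For $a>b$, the lower bound replaces $B$ by its running maximum, whose expected growth is the same under every coupling. For $a<b$, the optimal coupling stores up increments of $W$ and feeds them into $B$ at a random speed.

The next two theorems show that causal couplings describe exactly what an encoder can do.

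**Theorem 3.** *Let a sequence of strategies satisfy (A) or (D). Every subsequence has a further subsequence along which $S_n\Rightarrow aW_1+bB_1$ for some causal coupling. If the strategies use no feedback, then $S_n\Rightarrow\mathcal N(0,\sigma^2)$.*

**Theorem 4.** *Let $(W,B)$ be a causal coupling, $r\in\mathbb R$ and $\delta>0$. There are a constant $\Gamma$ and strategies, one for each large $n$, such that:*

1. *the input has exactly the equilibrium law;*
2. *the output law is at most $\Gamma P_\lambda$ and satisfies (D);*
3. *$\limsup_n P(S_n\le r)\le P(aW_1+bB_1\le r)+\delta$.*

These are proved in Sections VI and VII.

The function $F$ is continuous, has limits $0$ and $1$, and is strictly increasing where it is positive. For $a>b$ this is clear. For $a\le b$, the bracket in (2) is uniformly Lipschitz and strictly increasing in $r$, and a positive supremum is attained. The upper limit follows by taking $x=r/2$. The lower limit follows from $F(r)\le\Phi(r/\sigma)$, which is Theorem 2 applied to independent $W$ and $B$. Hence $F(r_\epsilon)=\epsilon$ has a unique solution for each $\epsilon\in(0,1)$.

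We can now prove the main result.

**Theorem 5.** *For fixed $0<\lambda<\mu<1$ and $0<\epsilon<1$,*
$$\log N_{\rm nf}(n,\epsilon)=nC+\sqrt n\,\sigma\Phi^{-1}(\epsilon)+o(\sqrt n),\tag{4}$$
$$\log N_{\rm fb}(n,\epsilon)=nC+\sqrt n\,r_\epsilon+o(\sqrt n).\tag{5}$$
*Both expansions are attained by Bernoulli codes that also satisfy (D). Both upper bounds remain valid for average error probability and for codes that satisfy only (A) or only (D).*

*Proof.* Take $\gamma=n^{1/4}$ in Lemma 2. Suppose $\log N\ge nC+r\sqrt n$ along a subsequence. By Lemma 2(a), Theorem 3 and the portmanteau theorem, along a further subsequence the lower limit of the error probability is at least
$$P(aW_1+bB_1<r)\ge F(r).$$
Hence $r\le r_\epsilon$. Without feedback the same argument gives $\Phi(r/\sigma)\le\epsilon$.

For achievability in (5), fix $r<r_1<r_2<r_\epsilon$ and take a coupling that is optimal at $r_2$. Then $P(aW_1+bB_1\le r_1)\le F(r_2)<\epsilon$. Apply Theorem 4 at $r_1$ with $\delta<\epsilon-F(r_2)$, and then Lemma 2(b) with $N=\lceil e^{nC+r\sqrt n}\rceil$. The resulting Bernoulli codes satisfy (D) and have error probability below $\epsilon$ for large $n$. Now let $r$ increase to $r_\epsilon$ sufficiently slowly with $n$.

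For achievability in (4), apply Lemma 2(b) to the equilibrium input without feedback, the ensemble of [1]. Theorem 1 gives $\Gamma=1$, and Theorem 3 gives the normal limit. ∎

**Corollary 1.** *Fix $\mu$.*

1. *If $\lambda\ne\lambda^*$, then $r_\epsilon>\sigma\Phi^{-1}(\epsilon)$ for every $\epsilon$. At $\lambda^*$ the two are equal.*
2. *Bernoulli feedback codes with $N\ge e^{nC}$ and vanishing error probability exist if and only if $a=b$. In that case $r_\epsilon=2a\,\Phi^{-1}\big(\frac{1+\epsilon}2\big)>0$.*
3. *Exactly one $\lambda_0\in(0,\lambda^*)$ has $a=b$. We have $b>a$ on $(0,\lambda_0)$ and $b<a$ on $(\lambda_0,\lambda^*]$.*

*Proof.* 1) If $b=0$, then $F(r)=\Phi(r/\sigma)$. If $a>b>0$, then $a-b<\sigma<a+b$ gives $F(r)<\Phi(r/\sigma)$. If $a\le b$, the same strict inequality holds because (7) below is strict for independent variables and a positive supremum in (2) is attained.

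2) If $a\ne b$, then $F(0)>0$, so $r_\epsilon<0$ for small $\epsilon$. If $a=b$, then $F(r)=\max\{0,2\Phi(r/(2a))-1\}$. Apply (5) and let $\epsilon$ decrease slowly with $n$.

3) On $(0,\lambda^*)$, the ratio $b/a$ is a constant multiple of $\bar\lambda^{1/2}C'$, which decreases strictly from $\infty$ to $0$. ∎

The two regimes in (2) are not mirror images. Timid/bold control with volatilities $b\pm a$ would give error probability $\frac12(1-a/b)$ at $r=0$ when $a<b$. Concavity of $\Phi$ on $[0,\infty)$ gives, for $x>0$,
$$\Phi(x/a)-\Phi(x/b)\le(1-a/b)\left(\Phi(x/a)-\tfrac12\right),$$
so $F(0)$ is strictly smaller.

The gain also requires that arrivals and departures be constrained separately. Since $\imath_n$ is a function of the path, a code whose joint path law is within $o(1)$ of $P_0$ in total variation obeys the upper bound in (4), even with feedback.

As an illustration take the values $\lambda=0.2$, $\mu=0.8$ and $\epsilon=10^{-5}$ from [1]. Then $C\approx0.375$, $a\approx0.402$, $b\approx0.304$ and $\sigma\approx0.504$. The coefficients of $\sqrt n$ in (4) and (5) are approximately $-2.152$ and $-0.386$. The two-term approximation therefore reaches a given fraction of $C$ at about $1/31$ of the block-length. This compares asymptotic formulas; we have not bounded the remainder in (5) at finite $n$. For this server, $\lambda_0\approx0.166$ and $\lambda^*\approx0.349$.

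## V. Proof of Theorem 2

### A. Lower bound for $a>b$

Fix a causal coupling and $m\ge0$. Put
$$B^*_t=\max\Big\{m,\sup_{s\le t}B_s\Big\},\qquad u(t,z)=\Phi\Big(\frac{z-r}{a\sqrt{1-t}}\Big).$$
The process $B^*$ is adapted, continuous and nondecreasing. Thus $aW+bB^*$ is a semimartingale, whether or not $B$ is one.

Let $p_t$ be the $\mathcal N(0,t)$ density. We have $u_t+\frac{a^2}2u_{zz}=0$ and $0\le u_z\le p_{1-t}(0)/a$. By the reflection principle, $\mathbb EB^*_t=\mathbb E\max\{m,|B_t|\}$, whose derivative in $t$ is $p_t(m)$. Itô's formula therefore gives, for $t<1$,
$$\mathbb E\,u(t,aW_t+bB_t^*)\le\Phi\Big(\frac{bm-r}a\Big)+\frac ba\int_0^1p_s(m)\,p_{1-s}(0)\,ds.$$

The integral equals $\Phi(-m)$. Indeed, $s\mapsto p_s(m)$ has Laplace transform $e^{-m\sqrt{2\theta}}/\sqrt{2\theta}$. The convolution therefore has transform $e^{-m\sqrt{2\theta}}/(2\theta)$, which is that of $t\mapsto\Phi(-m/\sqrt t)$.

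On $\{aW_1+bB_1>r\}$, the variable $u(t,aW_t+bB^*_t)$ tends to $1$ as $t\uparrow1$. By Fatou's lemma,
$$P(aW_1+bB_1>r)\le\Phi\Big(\frac{bm-r}a\Big)+\frac ba\Phi(-m).\tag{6}$$
Choose $m=-r/(a-b)$ if $r\le0$, and $m=r/(a+b)$ if $r\ge0$. In both cases the right side is $1-F(r)$. Applying this at thresholds increasing to $r$ gives $P(aW_1+bB_1<r)\ge F(r)$.

### B. Attainment for $a>b$

We use McNamara's control [7]. Let $\beta(z)=a-b$ for $z>0$ and $\beta(z)=a+b$ for $z\le0$. A driftless one-dimensional equation whose coefficient is measurable, bounded and bounded away from zero has a weak solution [16, Theorem 5.5.4]. Take such a solution of $dZ=\beta(Z)\,dW$ with $Z_0=-r$, and set
$$B_t=\int_0^t\big(\mathbf 1\{Z_s\le0\}-\mathbf 1\{Z_s>0\}\big)\,dW_s.$$
By Lévy's characterization $B$ is a Brownian motion, and $Z=aW+bB-r$.

Define $v(t,z)=1-F(-z/\sqrt{1-t})$. The two branches of $F$ agree at zero, with common first derivative $\varphi(0)/a$ and second derivative $0$. Hence $v$ is $C^{1,2}$ on $[0,1)\times\mathbb R$, and it solves $v_t+\frac12\beta^2v_{zz}=0$.

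So $v(t,Z_t)$ is a martingale with values in $[0,1]$. It tends to $0$ on $\{Z_1<0\}$. Therefore $P(Z_1\ge0)\ge v(0,-r)=1-F(r)$.

### C. Lower bound for $a\le b$, and attainment for $a=b$

For any coupling and any $x$,
$$P(aW_1+bB_1<r)\ge P(aW_1<x)-P(bB_1>r-x)=\Phi\Big(\frac xa\Big)-\Phi\Big(\frac{x-r}b\Big).\tag{7}$$
Taking the supremum gives the lower bound, as in [9].

Let $a=b$. If $r\le0$, take $B=-W$. If $r>0$, take $dB=dW$ until $2aW$ first reaches $r$, and $dB=-dW$ afterwards. The sum ends below $r$ exactly when that level is never reached, which has probability $2\Phi(r/(2a))-1=F(r)$.

### D. Attainment for $a<b$

Dividing $a$, $b$ and $r$ by $b$, we may assume $a<b=1$. We start from a Brownian motion $B$ with its usual filtration $(\mathcal G_t)$ and construct $W$ by a time change.

Choose $x>0$ with $\varphi(x/a)/a=\varphi(x-r)$. Such an $x$ exists, because the left side is larger at $0$ and smaller for large $x$. Put
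$$Z_t=r-x-B_t,\qquad h_0=-2\log a>0.$$
The choice of $x$ says that $x^2=a^2(Z_0^2+h_0)$.

*Step 1: an auxiliary process.* Along each path, solve
$$\frac{dh_t}{dt}=-\frac{h_t}{G_t},\qquad G_t=Z_t^2+(1-t)h_t.$$
The right side is continuous, and locally Lipschitz in $h$, on $\{h>0,\ t<1\}$. Thus there is a unique adapted decreasing solution up to a stopping time $\zeta\le1$. If $\zeta<1$, then $h_t\to0$ as $t\uparrow\zeta$. In that case $Z_\zeta=0$, since otherwise $|(\log h)'|\le Z^{-2}$ would be bounded near $\zeta$.

Define
$$m_t=-e^{-h_t/2}\sqrt{G_t}\qquad(t<\zeta).$$
If $\zeta<1$, set $h_t=0$ and $m_t=Z_t$ on $[\zeta,1]$. If $\zeta=1$, define $h_1$ and $m_1$ by continuity. Then $m$ is continuous and $m_0=-x$.

*Step 2: $m$ is a martingale.* Before $\zeta$,
$$dG=2Z\,dZ+\Big(1-h-\frac{(1-t)h}G\Big)dt=2Z\,dZ+\Big(\frac{Z^2}G-h\Big)dt.$$
Itô's formula gives
$$d\sqrt G=\frac{Z}{\sqrt G}\,dZ-\frac h{2\sqrt G}\,dt,\qquad de^{-h/2}=\frac h{2G}\,e^{-h/2}\,dt.$$
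The drifts cancel in the product. Hence $dm=\theta\,dZ$, where $\theta=-e^{-h/2}Z/\sqrt G$ before $\zeta$ and $\theta=1$ afterwards. Since $|\theta|\le1$ and $m$ is continuous at $\zeta$, it is a square-integrable martingale on $[0,1]$.

*Step 3: its clock runs behind.* Both before and after $\zeta$, differentiation gives $\frac d{dt}\big[(1-t)e^{-h_t}\big]=-\theta_t^2$. As $e^{-h_t}\ge e^{-h_0}=a^2$,
$$\langle m\rangle_t=a^2-(1-t)e^{-h_t}\le a^2t,\qquad\langle m\rangle_1=a^2.\tag{8}$$
Also $\langle m\rangle$ is strictly increasing, because the zeros of $Z$ have Lebesgue measure zero.

Define stopping times $\tau_s$ by $\langle m\rangle_{\tau_s}=a^2s$. By optional sampling and Lévy's characterization,
$$W_s=(m_{\tau_s}+x)/a$$
is a Brownian motion in the filtration $(\mathcal G_{\tau_s})$. By (8), $\tau_s\ge s$, so $B$ is adapted to this filtration. Thus $(W,B)$ is a causal coupling.

*Step 4: the terminal event.* Since $\tau_1=1$, we have $aW_1+B_1-r=m_1-Z_1$. If $\zeta<1$, then $m_1=Z_1$. If $\zeta=1$, then $m_1=-e^{-h_1/2}|Z_1|$ with $a\le e^{-h_1/2}\le1$. In either case, outside the null event $Z_1=0$,
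$$\mathbf 1\{m_1<Z_1\}=\mathbf 1\{m_1<0\}-\mathbf 1\{Z_1<0\}.$$
Taking expectations gives
$$P(aW_1+B_1<r)=\Phi(x/a)-\Phi(x-r)\le F(r).$$
Together with (7), this completes the proof. ∎

## VI. Proof of Theorem 3

*Step 1: the backlog is negligible.* Let $w=\lceil n^{1/4}\rceil$. Call a binary sequence *light* if its average over every interval of at least $w$ slots is below $(\lambda+\mu)/2$. Call it *heavy* if all these averages are above that value.

By Hoeffding's inequality and a union bound, $\omega^n$ is heavy with probability tending to one. Likewise $X^n$ is light under (A), and $Y^n$ is light under (D). These statements involve only marginal laws, so feedback does not affect them.

Under (A), the recursion $L_i=\max\{0,L_{i-1}+X_i-\omega_i\}$ gives, with probability tending to one,
$$L_i\le L_0+\max_{0\le l\le i}\sum_{l<j\le i}(X_j-\omega_j)\le2w\qquad\text{for all }i.$$
Hence $\max_i|D_i-A_i|=o_P(\sqrt n)$.

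Under (D), with probability tending to one, some slot among the last $w$ is idle. Otherwise a light and a heavy sequence would agree on those slots. The backlog grows by at most one per slot, so $L_n\le w$.

In both cases Donsker's theorem shows that $B^{(n)}$ converges to a Brownian motion, and
$$D_n=L_0+A_n+o_P(\sqrt n).\tag{9}$$

*Step 2: the service noise.* Since $\mathbb EM_i^2\le n$, the predictable variation of $W^{(n)}$ at time $t$ is
$$\frac{\mu T_{\lfloor nt\rfloor}}{n\lambda}=\frac{D_{\lfloor nt\rfloor}-M_{\lfloor nt\rfloor}}{n\lambda}=t+o_P(1).\tag{10}$$
Martingales whose jumps vanish uniformly and whose predictable variations converge to $t$ in probability converge to Brownian motion [17, Theorem 7.1.4]. Thus $(W^{(n)},B^{(n)})$ is tight, and every subsequential limit $(W,B)$ has Brownian marginals.

*Step 3: causality.* Let $s<t$, and let $\psi$ be a bounded continuous function of finitely many values of the two processes at times up to $s$. By Lemma 1,
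$$\mathbb E\big[(W^{(n)}_t-W^{(n)}_s)\,\psi\big]=0.$$
The increments have bounded second moments, so this identity passes to the limit. Hence $W$ is a continuous martingale with quadratic variation $t$ in the filtration generated by $(W,B)$. It is therefore a Brownian motion in that filtration. Now apply (3).

Without feedback, $L_0+A_n$ is a function of the seed. We may then let $\psi$ depend also on $\chi(L_0+A_n-\lambda n)/\sqrt{n\lambda\bar\lambda}$, which by (9) converges jointly to $B_1$. So $W$ is a Brownian motion in a filtration containing $B_1$ at time zero. Therefore $W_1$ and $B_1$ are independent, and every subsequential limit of $S_n$ is $\mathcal N(0,\sigma^2)$. ∎

## VII. Proof of Theorem 4

We delay and quantize the coupling, and then impose it on block statistics of the queue. Fix a number of blocks $k$ and a number of cells $q$. Let $c(z)=\lceil q\Phi(z)\rceil\in[q]$.

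*Step 1: a finite coupling.* For $j\in[k]$ put
$$\xi_j=\sqrt k\,\big(W_{j/k}-W_{(j-1)/k}\big).$$
Let $\eta_1$ be an independent standard normal variable, and for $j\ge2$ put
$$\eta_j=\sqrt k\,\big(B_{(j-1)/k}-B_{(j-2)/k}\big).$$
Let $p(u,v)$ be the joint mass function of the vectors $(c(\xi_j))_j$ and $(c(\eta_j))_j$.

The second vector is uniform on $[q]^k$. By causality, $\xi_j$ is independent of $(\xi^{j-1},\eta^j)$. Hence, for some conditional mass functions $\kappa_j$,
$$p(u,v)=q^{-k}\prod_{j=1}^k\kappa_j(v_j\mid u^{j-1},v^{j-1}).$$
The ratio $R=q^{2k}p=\prod_jq\kappa_j$ satisfies
$$0\le R\le q^k,\qquad q^{-k}\sum_uR(u,v)=1\quad\text{for every }v.\tag{11}$$

*Step 2: block labels under $P_0$.* Split the slots into $k$ consecutive blocks of length $n/k+O(1)$. Let $\hat\eta_j$ be the number of arrivals in block $j$, standardized to mean zero and variance one, and multiplied by $\chi$.

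List the outputs of the busy slots of block $j$ in order, and extend the list indefinitely with auxiliary Bernoulli$(\mu)$ variables. Whether a slot is busy is decided before its service variable is revealed. The list is therefore i.i.d. Bernoulli$(\mu)$, given the input and all earlier blocks. Let $\hat\xi_j$ be the standardized sum of its first $\nu=\lfloor n\lambda/(k\mu)\rfloor$ entries.

For a variable $Z$ with distribution function $G$, define its *label* as
$$\big\lceil q\big(G(Z-)+\Theta\,[G(Z)-G(Z-)]\big)\big\rceil,$$
where $\Theta$ is an independent uniform variable on $(0,1)$. The label is exactly uniform on $[q]$. Let $U_j$ and $V_j$ be the labels of $\hat\xi_j$ and $\hat\eta_j$. Under $P_0$, extended by the auxiliary variables, three facts hold.

- **(i)** $U$ is uniform on $[q]^k$ and independent of $(L_0,X^n,V)$.
- **(ii)** $(\hat\xi,\hat\eta)$ converges to a standard normal vector in $\mathbb R^{2k}$. With probability tending to one, $U_j=c(\hat\xi_j)$ and $V_j=c(\hat\eta_j)$ for all $j$.
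- **(iii)** The increment of $W^{(n)}$ over block $j$ is $\hat\xi_j/\sqrt k+o_P(1)$.

Fact (i) follows from the construction. Fact (ii) follows from the central limit theorem and the uniform convergence of the distribution functions to $\Phi$. For (iii), equation (10) shows that block $j$ has $\nu+o_P(n)$ busy slots. Kolmogorov's maximal inequality, applied to the centered list on either side of position $\nu$, then gives the claim.

Since $D_n-A_n=O_P(1)$ by Theorem 1, equation (3) becomes
$$S_n=\frac1{\sqrt k}\sum_{j=1}^k\big(a\hat\xi_j+b\hat\eta_j\big)+o_P(1).\tag{12}$$

*Step 3: the strategy.* The encoder draws $L_0$ from its equilibrium law. For each block $j$ it then proceeds as follows, taking all randomness from its seed.

1. It draws $V_j$ from $\kappa_j(\cdot\mid U^{j-1},V^{j-1})$.
2. It draws the arrivals of the block from their $P_0$-law conditional on $V_j$.
3. At the end of the block it computes $U_j$ from its inputs and the fed-back outputs.

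The same procedure with independent uniform $V_j$ generates $P_0$. The law $P$ of the strategy therefore satisfies
$$\frac{dP}{dP_0}=R(U,V).\tag{13}$$
By (i) and (11), $\mathbb E_0[R(U,V)\mid L_0,X^n]=1$. This proves claim 1. By (11), (13) and Theorem 1, the output law is at most $\Gamma P_\lambda$ with $\Gamma=q^k$.

*Step 4: the departures.* Under $P_0$, apply Step 2 to the reversed path, with the same blocks read backwards and fresh auxiliary variables. Index the resulting labels $(U',V')$ by the original blocks. By Theorem 1 and (i), $U'$ is uniform and independent of $(Y^n,V')$. Hence
$$\mathbb E_0[R(U',V')\mid Y^n]=1.$$

Reversal preserves the number of busy slots in each block. It exchanges the block's arrival and departure counts, which differ by $O_P(1)$. By (iii), the forward and reversed statistics $(\hat\xi,\hat\eta)$ thus differ by $o_P(1)$. By (ii), $(U,V)=(U',V')$ with probability tending to one. It follows that
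$$\mathbb E_0\big|\,\mathbb E_0[R(U,V)\mid Y^n]-1\big|\le q^kP_0\big((U,V)\ne(U',V')\big)\to0.$$
This is condition (D), and claim 2 is proved.

*Step 5: the information density.* The density (13) is bounded, so (12) also holds under $P$. The function $R$ evaluated at the cells of a vector is bounded and almost everywhere continuous. By (ii), under $P$ the vector $(\hat\xi,\hat\eta)$ therefore converges to a vector $(\xi^*,\eta^*)$ with the following law. Its cells have mass function $p$. Given the cells, its coordinates are independent standard normal variables conditioned to lie in them.

Since $(\xi,\eta)$ has the same cell distribution, we can construct the two vectors on one space with identical cells. Then $|\Phi(\xi_j^*)-\Phi(\xi_j)|\le1/q$, and likewise for $\eta$. As $q\to\infty$, the limit law of $S_n$ thus converges to the law of
$$\frac1{\sqrt k}\sum_j(a\xi_j+b\eta_j)=aW_1+bB_{1-1/k}+\frac{b\,\eta_1}{\sqrt k}.$$
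This converges to $aW_1+bB_1$ as $k\to\infty$. Choose $k$ large and then $q$ large. The portmanteau theorem, applied to the closed set $(-\infty,r]$, gives claim 3. ∎
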